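# Single Node Inequalities Cannot Be Replaced by Small Formulations in Network Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether the valid inequalities obtained from single node relaxations of a network design problem can be replaced by a small extended formulation. We consider single commodity design on a complete undirected network, with one fixed-charge module per edge that can carry the total demand. Relaxations may depend on the demands but not on the costs. The simplest additive flow cover inequalities are known to give integrality gap at most 2 for this problem. We first show that, for some constant $c>0$ and all large $n$, there are demands on $n$ nodes for which every linear or semidefinite relaxation of size at most $2^{n^c}$ has gap at least $2^{n^c}$. Then we consider unit supplies and demands. Here every semidefinite relaxation of polynomial size has gap at least $n/\log^{O(1)}n$. For $4\le\alpha\le n$, the smallest linear relaxation with gap at most $\alpha$ has size $2^{n/\alpha}$, up to polylogarithmic factors in the exponent.

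## 1 Introduction

The flow cover inequalities of Padberg et al. [17] and Van Roy and Wolsey [24] are standard cutting planes for problems with fixed charges. Atamtürk et al. [1] extended them to additive variable upper bounds and found that they close much of the integrality gap of network expansion problems. The alternative to generating cuts is to reformulate with additional variables. The multicommodity formulation does this for uncapacitated problems with a single source [20]. For a single demand node, a formulation of quasi-polynomial size nearly matches the flow cover inequalities [4]. Here we show that no comparable reformulation exists for networks with several sources and sinks.

Consider the complete graph on a set $V$ of $n$ nodes, with integer demands $b_v$ that sum to zero. Let $D=\sum_v\max\{b_v,0\}>0$. The constraints of the design problem are

$$\sum_{u}y_{uv}-\sum_u y_{vu}=b_v,\qquad v\in V, \tag{1}$$

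$$0\le y_{uv},\,y_{vu}\le Dx_e,\quad x_e\in\{0,1\},\qquad e=\{u,v\}, \tag{2}$$

and the objective is to minimize $cx$ for costs $c\ge0$. We call $x$ a *design* if it satisfies (1)–(2) for some $y$. Equivalently, every component of the installed edges has total demand zero. For even $n$, the *unit instance* has $n/2$ nodes of demand $1$ and $n/2$ of demand $-1$.

A *semidefinite relaxation of size $r$* is an affine image $R$ of a set $\{w:L(w)\succeq0\}$ such that $R$ contains all designs, where $L$ is an affine map into the symmetric $r\times r$ matrices. It is a *linear relaxation* if $L$ is diagonal, so that $r$ counts inequalities. Its *gap* is the least $\alpha$ such that the optimal cost is at most $\alpha\inf_{x\in R}cx$ for all $c\ge0$. A relaxation may depend on $b$ in any way, but not on $c$.

The linear programming relaxation of (1)–(2) has gap at most $D$. Merging a set $S$ of nodes into a single node gives the additive flow cover inequality

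$$x(\delta(S))\ge1\qquad\text{if } b(S)\ne0, \tag{3}$$

where $\delta(S)$ is the set of edges with exactly one end in $S$. Inequalities (3) can be separated in polynomial time [9], and they reduce the gap to at most 2 [10]. Our first result shows that small relaxations remain close to the trivial bound $D$. Logarithms are to base 2.

**Theorem 1.** *There is a constant $C$ with the following property. For all integers $\ell\ge2$ and $1\le h\le\ell$, there is an instance with at most $\ell^C$ nodes and $2^h\le D\le2^h\ell^C$ for which every semidefinite relaxation of size at most $2^\ell$ has gap at least $D/\ell^C$.*

**Corollary 1.** *There are constants $c,C'>0$ such that the following hold for all large $n$.*

1. *Some instance with $n$ nodes has no semidefinite relaxation of size at most $2^{n^c}$ and gap less than $2^{n^c}$.*
2. *For the unit instance, every semidefinite relaxation of size at most $r$, where $r\ge n$, has gap at least $n/(\log r)^{C'}$.*

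For linear relaxations we determine the whole trade-off between size and gap, up to polylogarithmic factors in the exponent.

**Theorem 2.** *Let $4\le\alpha\le n$, and let $r$ be the least size of a linear relaxation of the unit instance with gap at most $\alpha$. Then*

$$\Omega\Big(\frac{n}{\alpha\log^2\alpha}\Big)\le\log(r+2)\le O\Big(\frac{n\log n}{\alpha}\Big).$$

The closest earlier results concern the odd cuts of the matching polytope. Rothvoss [22] proved that they need linear formulations of exponential size, and Sinha [23] found the trade-off for approximating maximum matchings. A recent preprint [16] gives an exponential semidefinite bound, even when the right-hand side of the odd cut inequalities is lowered to a fixed positive constant. Those results rest on parity, whereas (1)–(2) already imply $x(\delta(S))\ge1/D$ whenever $b(S)\neq0$. What we have to show is that this right-hand side cannot be raised by much. We know of no earlier superconstant lower bound on the gap of general small relaxations of (1)–(2).

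In the next section we reduce the theorems to statements about one matrix. Section 3 treats semidefinite relaxations and Section 4 treats linear ones.

## 2 Valid Inequalities and Their Slack Matrix

### 2.1 Single Node Inequalities

Suppose that $b(S)<0$, replacing $S$ by its complement if necessary. Summing (1) over $S$ gives a single node set in which each $x_e$, $e\in\delta(S)$, bounds one inflow and one outflow. In the additive flow cover inequality [1, inequality (5)], take $C^+=C^-=\emptyset$ and $L^-=M^-$. The result is $\sum_{e\in\delta(S)}\min\{D,\lambda\}x_e\ge\lambda$ with $\lambda=-b(S)\le D$, which is (3).

**Proposition 1** (Goemans and Williamson [10]). *If $x\ge0$ satisfies (3) and $c\ge0$, then some design costs at most $2cx$.*

This is their theorem on proper functions, applied to the indicator of $b(S)\ne0$.

*Remark 1.* The linear programming relaxation of (1)–(2) is a minimum cost flow problem. It has an optimal solution with integral $y$ in which every nonzero $x_e$ is at least $1/D$. Rounding up shows that its gap is at most $D$.

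### 2.2 Factorizations

Let $M_\alpha$ have a row for each $S$ with $b(S)\ne0$, a column for each design $x$, and entries

$$M_\alpha(S,x)=\alpha\,x(\delta(S))-1.$$

Take $c$ to be the indicator vector of $\delta(S)$. This shows that $\alpha x(\delta(S))\ge1$ is valid for every relaxation with gap at most $\alpha$. The factorization theorem [5,12,25] therefore gives the following.

**Proposition 2.** *If there is a semidefinite relaxation of size $r$ and gap at most $\alpha$, then $M_\alpha(S,x)=\operatorname{tr}(A(S)B(x))$ for positive semidefinite matrices $A(S),B(x)$ of order $r+1$. For a linear relaxation these matrices may be taken diagonal.*

Our lower bounds use only this factorization. They therefore pass from an instance to any instance whose matrix contains its matrix.

**Proposition 3.** *Suppose that all demands are nonzero and $n'\ge2D$ is even. Then $M_\alpha$ is a submatrix of the corresponding matrix of the unit instance on $n'$ nodes.*

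*Proof.* Split each node $v$ into $|b_v|$ unit nodes. Keep them together in each set $S$, and join them by a tree in each design. Represent each installed edge by one edge between the two groups. Match the remaining sources with the remaining sinks, and keep these nodes outside $S$. □

### 2.3 Balanced Triples

Both lower bounds use the following structure. Fix $h\ge1$. An *item of type* $t\in\{0,\dots,h\}$ has weight $(-2)^t$. A *triple of level* $i\in\{1,\dots,h\}$ consists of two items of type $i-1$ and one of type $i$, so it has weight zero. A *packing* is a family of disjoint triples.

A set of items is *admissible* if it is a disjoint union of one item of type 0 and some triples. Such a set has weight 1. Admissibility, and the number of triples of each level, depend only on the number of items of each type. A *symmetry* is a permutation of items that preserves types.

## 3 Semidefinite Relaxations

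Fix $d\ge1$, and put $\Delta=2d(h+2)$ and $m=8h\Delta^2$. Let $U$ be an admissible set with $m$ triples of each level, and let $N=|U|=1+3hm$. For a packing $F$ in $U$, let $X(F)$ be the set of uncovered items.

We first show that $\alpha|X(F)|-1$ is not close to a sum of squares of degree $d$ unless $\alpha$ is nearly $2^h$. Then we obtain such a sum of squares from a small factorization of $M_\alpha$.

### 3.1 Sums of Squares on Packings

Let $\mathcal W$ be the complex span of the functions $\chi_E(F)=\mathbf 1[E\subseteq F]$, where $E$ is a packing of at most $d$ triples. The next proof combines the symmetry reduction of [18,21] with Grigoriev's idea of evaluating at fractional counts [13].

**Proposition 4.** *Let $\alpha\ge1$, and let $v$ be a real vector-valued function on packings with all coordinates in $\mathcal W$. If*

$$\big|\,\|v(F)\|^2-(\alpha|X(F)|-1)\,\big|\le\tfrac14\quad\text{for all }F,$$

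*then $\alpha\ge2^h/(18hm)$.*

*Proof.* Let $\mathcal G=\{1,\dots,m\}^h$. Every real polynomial $q$ of degree at most $\Delta$ satisfies

$$\max_{[-1,m]^h}|q|\le2\max_{\mathcal G}|q|. \tag{4}$$

Indeed, in one variable Markov's inequality gives $|q'|\le(2\Delta^2/m)\max_{[-1,m]}|q|$, and each point of $[-1,m]$ is within distance 2 of the grid. So passing from the grid to the interval costs a factor of at most $(1-1/(2h))^{-1}$. Applying this to each of the $h$ variables gives (4).

*Reduction by symmetry.* Let $\Gamma$ be the group of symmetries of $U$. Fix a set $I$ with $2d$ items of each type, and let $H$ be its pointwise stabilizer. Every $\chi_E$ has a translate that is fixed by $H$. The orthogonal projection onto an irreducible $\Gamma$-subspace of $\mathcal W$ commutes with $\Gamma$ and is nonzero on some $\chi_E$. Hence each such subspace contains a unit vector fixed by $H$.

The matrix $\mathbb E_{\pi\in\Gamma}\langle v(\pi F),v(\pi F')\rangle$ is positive semidefinite, commutes with $\Gamma$, and has range in $\mathcal W$. It is therefore a nonnegative combination of projections onto irreducible subspaces of $\mathcal W$. By Schur's lemma, each projection is a positive multiple of $\mathbb E_\pi(\pi u)(\pi u)^*$ for any unit vector $u$ in its range. Taking diagonal entries, we obtain a vector-valued function $u$, with $H$-invariant coordinates in $\mathcal W$, such that $\|u\|^2$ and $\|v\|^2$ have the same mean on every $\Gamma$-orbit.

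*A polynomial identity.* For $\xi\in\mathcal G$, the packings with $m-\xi_i$ triples of level $i$, for each $i$, form one orbit. They leave $\nu_t(\xi)$ items of type $t$ uncovered, where

$$\nu_0=1+2\xi_1,\qquad \nu_t=\xi_t+2\xi_{t+1}\ \ (0<t<h),\qquad \nu_h=\xi_h .$$

Choose $F$ uniformly from this orbit. Let $E$ be a packing all of whose triples meet $I$. Suppose that $E$ has $e_i$ triples of level $i$ and leaves $l_t$ items of type $t$ in $I$ uncovered. The probability that $E$ is exactly the family of triples of $F$ meeting $I$ is

$$P_E(\xi)=\gamma_E\prod_i(m-\xi_i)_{e_i}\prod_t(\nu_t(\xi))_{l_t}.$$

Here $(a)_k$ is the falling factorial, and $\gamma_E>0$ does not depend on $\xi$.

On this event $u$ is constant, because the stabilizer of $I\cup\bigcup E$ acts transitively on the event and lies in $H$. So $u$ equals its conditional mean. The conditional mean of $\chi_{E'}$ is either zero or a constant times $\prod_i(m-\xi_i-e_i)_{e_i'}$, where $e'_i$ counts the triples of level $i$ in $E'\setminus E$. Thus $u=u_E(\xi)$ on the event, for a vector polynomial $u_E$ of degree at most $d$.

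It follows that the mean of $\|v\|^2$ on the orbit is

$$p(\xi)=\sum_EP_E(\xi)\,\|u_E(\xi)\|^2,$$

a polynomial of degree at most $|I|+2d=\Delta$. Write $p=p_0+\sum_t\nu_tq_t$. The part $p_0$ collects the terms in which $E$ covers $I$. The part $\nu_tq_t$ collects those in which $t$ is the least type with $l_t>0$. On $\mathcal G$ all terms are nonnegative, $\nu_t\ge1$, and $p\le4\alpha hm$. Hence $0\le q_t\le4\alpha hm$ on $\mathcal G$.

*Evaluation.* Put $\xi_i^*=(-1/2)^i$. Then $\nu_t(\xi^*)=0$ for $t<h$, and $|\nu_h(\xi^*)|=2^{-h}$. Also $p_0(\xi^*)\ge0$, since $e_i\le|I|<m$. By (4),

$$p(\xi^*)\ge-8\alpha hm\,2^{-h}.$$

On the other hand, (4) applied to $p-(\alpha\sum_t\nu_t-1)$ gives $p(\xi^*)\le\alpha2^{-h}-\frac12$. The two bounds imply the claim. □

### 3.2 The Network

For $s\in U$, let $Z_s$ consist of all triples in $U$ that contain $s$, together with a symbol $*$. Then $|Z_s|\le N^2$. Put $\kappa=36N^8$.

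For each item $s$, of type $t$ say, the network has a set $V_s^+$ of $\kappa^3+|Z_s|$ nodes of demand $(-2)^t$ and a set $V_s^-$ of $\kappa^3$ nodes of demand $-(-2)^t$. It also has a root of demand $-1$.

A *wiring* $\omega$ consists of bijections $\omega_s:V_s^-\cup Z_s\to V_s^+$. It defines a vector $x^\omega$ that installs

- the edges $\{q,\omega_s(q)\}$, for $s\in U$ and $q\in V_s^-$;
- a path on the three nodes $\omega_s(T)$, $s\in T$, for every triple $T$ in $U$;
- the edges from the root to the nodes $\omega_s(*)$.

These edges form a spanning forest whose components all have demand zero. Hence the demands sum to zero and $x^\omega$ is a design.

An *$s$-set* consists of $\kappa+1$ nodes of $V_s^+$ and $\kappa$ nodes of $V_s^-$. We use only the rows $S=\bigcup_sS_s$ in which each $S_s$ is an $s$-set. These have $b(S)=1$.

For $z_s\in Z_s$, let $\mu_{\omega_s,z_s}$ denote averaging over the $s$-sets

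$$\{\omega_s(z_s)\}\cup J\cup\omega_s(J),\qquad J\subseteq V_s^-,\ |J|=\kappa .$$

Let $\mu_{\omega,z}$ be the product of these averages. For a packing $F$, let $z_s(F)$ be the triple of $F$ containing $s$, or $*$ if there is none. Every set in the support of $\mu_{\omega,z(F)}$ cuts exactly $|X(F)|$ edges of $x^\omega$, all incident with the root. Therefore

$$\mu_{\omega,z(F)}\,M_\alpha(\,\cdot\,,x^\omega)=\alpha|X(F)|-1. \tag{5}$$

Expectations over wirings and $s$-sets below are uniform.

**Proposition 5.** *Let $\varepsilon=3/\sqrt\kappa=1/(2N^4)$. For every vector-valued function $f$ on $s$-sets and every $z_s\in Z_s$,*

$$\mathbb E_{\omega_s}\|\mu_{\omega_s,z_s}f-\mathbb Ef\|^2\le\varepsilon^2\,\mathbb E\|f\|^2 .$$

*Proof.* We may assume that $f$ is scalar, $\mathbb Ef=0$ and $\mathbb Ef^2=1$. The left-hand side is $\mathbb Ef(S)f(S')$, where $S,S'$ are drawn independently given $\omega_s$. In a second experiment, choose $p\in V_s^+$ uniformly, and then choose $S,S'$ independently and uniformly among the $s$-sets containing $p$.

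Both distributions are invariant under permutations of $V_s^+$ and of $V_s^-$. The pairs that meet in a single node of $V_s^+$ form one orbit. This orbit has probability at least $1-1/\kappa$ in the first experiment and at least $1-2/\kappa$ in the second. On every orbit both marginals are uniform, so the mean of $f(S)f(S')$ on it lies in $[-1,1]$. Hence the two expectations differ by at most $6/\kappa$.

The second expectation is $\mathbb Eg(p)^2$, where $g(p)=\mathbb E[f(S)\mid p\in S]$ has mean zero. By Cauchy–Schwarz and the variance bound for sampling without replacement,

$$\mathbb Eg^2=\mathbb E\Big[f(S)\,\frac1{\kappa+1}\sum_{p\in S\cap V_s^+}g(p)\Big]\le\Big(\frac{\mathbb Eg^2}{\kappa+1}\Big)^{1/2}.$$

So $\mathbb Eg^2\le1/\kappa$, and the first expectation is at most $7/\kappa$. □

### 3.3 From Factorizations to Sums of Squares

The method of turning a small semidefinite factorization into a sum of squares of low degree is due to Lee et al. [15]. Exponential semidefinite lower bounds have recently been obtained in [14,16,26]. We prove the version of the method that we need, and claim no priority for this step.

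The norm of a matrix is the Frobenius norm. Put $\theta=(2N)^{-1/2}$ and

$$\psi(z)=\bigotimes_{s\in U}(e_0+\theta e_{z_s}),$$

where $e_0$ and $e_a$, $a\in Z_s$, are the unit vectors of the $s$th factor.

**Proposition 6.** *Let the matrices $A(S)$ be positive semidefinite. Then there are positive semidefinite matrices $G_\omega$ such that*

$$\mu_{\omega,z}A=(\mathrm{Id}\otimes\psi(z))^TG_\omega(\mathrm{Id}\otimes\psi(z))\quad\text{for all }\omega,z,$$

*and $\mathbb E\|G_\omega\|^2\le9\,\mathbb E\|A(S)\|^2$.*

*Proof.* We use an inequality of Powers–Størmer type [19]. For $P,Q\succeq0$,

$$\|(P-Q)^2\|\le\|P^2-Q^2\|. \tag{6}$$

To see this, use an eigenbasis of $P-Q$, with eigenvalues $\lambda_i$. Then $(P^2-Q^2)_{ii}=\lambda_i(P+Q)_{ii}$ and $(P+Q)_{ii}\ge|\lambda_i|$.

We process the items one at a time, starting with the function $A$. When we reach $s$, we have a positive semidefinite function $G$ of $S_s$, of the sets of later items, and of the wirings of earlier items. Let $\bar G=\mathbb E_{S_s}G$, and let $G_a=\mu_{\omega_s,a}G$ for $a\in Z_s$. Define

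$$R_0=\bar G^{1/2},\qquad R_a=(G_a^{1/2}-\bar G^{1/2})/\theta .$$

Let $G'$ be the positive semidefinite block matrix with blocks $R_aR_{a'}$, for $a,a'\in\{0\}\cup Z_s$. It depends on $\omega_s$ instead of $S_s$. Compressing $G'$ by $\mathrm{Id}\otimes(e_0+\theta e_a)$ gives $(R_0+\theta R_a)^2=G_a$. This relation is linear in $G'$, so it survives averaging over later items. The last function therefore satisfies the stated identity.

For the norm, (6) gives

$$\|G'\|=\Big\|R_0^2+\sum_aR_a^2\Big\|\le\|\bar G\|+\theta^{-2}\sum_a\|G_a-\bar G\| .$$

By Minkowski's inequality and Proposition 5, one step multiplies the root mean square norm by at most $1+N^2\varepsilon\theta^{-2}=1+1/N$. Finally, $(1+1/N)^N<3$. □

*Proof of Theorem 1.* Use the network above with $d=4\ell$. It has $n=\ell^{O(1)}$ nodes, and $2^h\le D\le2^hn$. By increasing $C$, we may assume that $\ell$ is large. Consider a relaxation of size at most $2^\ell$ and gap $\alpha$. We may also assume that $\alpha\le2^h$.

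Take the factorization of Proposition 2 on our rows and columns, and write $B_\omega=B(x^\omega)$. We rescale it, in the spirit of [8]. Restrict all matrices to the span of the ranges of the $A(S)$, which has dimension $k\le2^\ell+1$. Let $\bar A$ maximize the determinant over the convex hull of the $A(S)$. After a congruence, with the inverse congruence applied to the $B_\omega$, we have $\bar A=\mathrm{Id}$. First-order optimality gives $\|A(S)\|\le\operatorname{tr}A(S)\le k$. Moreover, $\operatorname{tr}B_\omega=\operatorname{tr}(\bar AB_\omega)\le\alpha n$, since this is an average of entries in the column of a forest.

Apply Proposition 6, and define

$$\tilde v(F)=\Big(G_\omega^{1/2}\,\big(\mathrm{Id}\otimes\psi(z(F))\big)\,B_\omega^{1/2}\Big)_\omega ,$$

with squared norm averaged over $\omega$. By (5), $\|\tilde v(F)\|^2=\alpha|X(F)|-1\le\alpha n$.

Expand the product $\psi$ and keep the terms with at most $d$ factors $\theta e_{z_s}$. Let $v$ be the corresponding part of $\tilde v$. Each indicator $\mathbf 1[z_s(F)=a]$ is an affine function of the indicators $\mathbf 1[T\in F]$. Hence the coordinates of $v$ lie in $\mathcal W$.

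The discarded part of $\psi$ has squared norm $\sum_{j>d}\binom Nj\theta^{2j}\le2^{-d}$. Thus

$$\|\tilde v(F)-v(F)\|^2\le3k\,\alpha n\,2^{-d}\le\frac1{144\,\alpha n},$$

where the last step holds for large $\ell$. It follows that $\|v(F)\|^2$ and $\|\tilde v(F)\|^2$ differ by at most $1/4$. Proposition 4 gives $\alpha\ge2^h/(18hm)\ge D/\ell^{O(1)}$. □

*Proof of Corollary 1.* For part 1, take $h=\ell=\lfloor n^{1/C}\rfloor$, add nodes of demand zero, and put $c=1/(2C)$.

For part 2, take $\ell=\lceil\log r\rceil$ and the largest $h$ with $2^{h+1}\ell^C\le n$. If $h<1$, the claim is trivial for large $C'$. Otherwise $h\le\ell$ and $n/(4\ell^C)\le D\le n/2$, and Proposition 3 transfers the bound to the unit instance. □

*Remark 2.* The proofs use only 0–1 costs that are cut metrics. The constant $c$ that they give is small, and we do not determine the sharp trade-off for semidefinite relaxations.

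## 4 Linear Relaxations

### 4.1 A Disjunctive Relaxation

**Proposition 7.** *For $4\le\alpha\le n$, the unit instance has a linear relaxation of size $n^{O(n/\alpha)}$ and gap at most $\alpha$.*

*Proof.* Let $\beta=\lfloor\alpha/4\rfloor$. For a set $\Pi$ of at most $n/\beta$ pairs of nodes, let $R_\Pi$ consist of the vectors $0\le x\le1$ such that

1. each pair of $\Pi$, taken separately, can send one unit of flow under capacities $x$;
2. the demands can be routed under capacities $2\beta x$, with additional capacity $n$ between the nodes of each pair of $\Pi$.

Each $R_\Pi$ is a projection of a polytope of polynomial size. By Balas's theorem [2], the convex hull $R$ of their union has a formulation of size $n^{O(n/\alpha)}$.

Let $b(S)\ne0$ and $x\in R_\Pi$. If $S$ separates a pair of $\Pi$, then $x(\delta(S))\ge1$. Otherwise $2\beta x(\delta(S))\ge1$. So $2\beta x$ satisfies (3) for all $x\in R$, and Proposition 1 bounds the gap by $4\beta$.

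It remains to show that $R$ contains every design. Take a spanning tree of each component, and walk around it so that each edge is used twice. List the nodes in order of first visit. Divide the list into blocks of $\beta$ nodes, the last possibly shorter. Route the demands of each block to its first node along the walk. This puts at most $2\beta$ units on an edge. Now let $\Pi$ pair the first nodes of consecutive blocks. □

### 4.2 Averaging a Nonnegative Factorization

We turn to the lower bound of Theorem 2. The argument uses the information and Hellinger distance method of [3,6,7]. As in [11,22], symmetry is used to hide the cut edges.

We may assume that $n/(\alpha\log^2\alpha)$ exceeds a large constant. Let $h$ be the least even integer with $2^h\ge2\alpha$, and let $N_i=\lfloor n/(16h2^i)\rfloor\ge1$. The nodes are now items, with their weights as demands, together with a root of demand $-1$. The items consist of

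- a *core*, which is an admissible set with a large constant number of triples of each level;
- for each level $i$, a further $N_i$ triples of the *first kind* and $N_i$ of the *second kind*, all disjoint.

Then $2D\le n$. By Propositions 2 and 3, $M_\alpha(S,x)=\sum_{j=0}^rp_j(S)q_j(x)$ with $p_j,q_j\ge0$.

For a packing $F$, let the design $x^F$ join each triple of $F$ by a path and each uncovered item to the root. A *state* is a pair $\sigma=(S,F)$, where $F$ is a packing in the core and $S$ is the union of some triples of $F$ and an admissible set $X(\sigma)$ of uncovered core items. Note that $x^F(\delta(S))=|X(\sigma)|$.

Let $S^\circ$ be the union of a uniformly random family of triples of the first kind. Independently, let $F^\circ$ consist of all triples of the first kind and a uniformly random family of the second kind. For an index $j$ and a symmetry $\pi$ of all the items, define

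$$f_S(j,\pi)=\mathbb E\,p_j(\pi(S\cup S^\circ)),\qquad g_F(j,\pi)=\mathbb E\,q_j(x^{\pi(F\cup F^\circ)}).$$

We write $\int$ for summation over $j$ and averaging over $\pi$. For a state $\sigma=(S,F)$, put $w_\sigma=f_Sg_F$ and $v_\sigma=\sqrt{w_\sigma}$. Then

$$\int w_\sigma=\alpha|X(\sigma)|-1. \tag{7}$$

An integral involving several states is unchanged if one symmetry of the core is applied to all of them.

A *move of level $i$* either adds to $S$ a triple of level $i$ from $F$, or adds to $F$ a triple of level $i$ of uncovered items outside $S$. A move does not change $X$.

**Proposition 8.** *If $\sigma$ and $\sigma'$ differ by a move of level $i$, then*

$$\int(v_\sigma-v_{\sigma'})^2\le2|X(\sigma)|\,\eta_i,\qquad\text{where }\ \eta_i=\frac{\alpha\log(r+1)}{N_i}.$$

*Proof.* Let $M=\alpha|X(\sigma)|-1>0$. Let a fair bit $\zeta_0$ select $\sigma$ or $\sigma'$. Let $\zeta_1,\dots,\zeta_{N_i}$ be the bits that select the triples of level $i$ in $S^\circ$ if the move changes $S$, and in $F^\circ$ if it changes $F$. Given $\pi$ and all the random choices, draw an index $J=j$ with probability $p_jq_j/M$, evaluated at the resulting row and column.

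The bits are independent, so the mutual informations satisfy $\sum_lI(J;\zeta_l\mid\pi)\le\log(r+1)$. All terms of this sum are equal, because a symmetry exchanges any two of the triples involved. Hence $I(J;\zeta_0\mid\pi)\le\log(r+1)/N_i$.

Given $\pi$ and $\zeta_0$, the law of $J$ is $w_\sigma/M$ or $w_{\sigma'}/M$. If a fair bit selects one of two laws $P,P'$, its mutual information with the sample is at least $\frac12\|\sqrt P-\sqrt{P'}\|^2$ [3]. The claim follows. □

### 4.3 Structure of the Factors

Call a state *standard* if the following holds for every level $k$. The set $X$ has some number $a_k\le2$ of triples of level $k$, and $F$ has exactly four triples of level $k$, of which $2-a_k$ lie in $S$. Any type-preserving bijection between the sets $X$ of two standard states extends to a symmetry that maps one state to the other.

Fix a level $i$, and let $\Lambda=\{1,i-1,i\}\setminus\{0\}$. For each level outside $\Lambda$, *freeze* four disjoint core triples. All four are to lie in $F$, and two specified ones in $S$. Among the other core items, choose a set $Q$ with 20 items of each type that occurs in a level of $\Lambda$. Also choose a large constant number of further *spare* items of each such type.

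In this subsection and the next, all unfrozen triples and admissible sets use only levels in $\Lambda$. A state is *local* if, apart from the frozen triples, it uses only $Q$ and the spare items. All implied constants are absolute.

At each point $(j,\pi)$, let $\epsilon$ be the largest value of $|v_\sigma-v_{\sigma'}|$ over local states with $X(\sigma)=X(\sigma')$. There are $O(1)$ such pairs. Each is connected by $O(1)$ moves or reverse moves, of levels at most $i$. Since $\eta_1\le\dots\le\eta_h$, Proposition 8 gives

$$\int\epsilon^2=O(\eta_i). \tag{8}$$

**Proposition 9.** *At each point $(j,\pi)$ there are $\tau\ge0$ and $K\subseteq Q$ such that*

$$v_\sigma=\tau\,\mathbf 1[K\subseteq X(\sigma)]+O(\epsilon)$$

*for all local states with $X(\sigma)\subseteq Q$. The definition of $K$ commutes with the symmetries of $Q$.*

*Proof.* Let $F_0$ be the frozen packing. Write $v(X)$ for the value of the local state with set $X$ and packing $F_0$. It suffices to prove the estimate for these states. Let $\tau$ be the maximum of $v(X)$ over admissible $X\subseteq Q$. Call such an $X$ *large* if $v(X)>C_1\epsilon$, where $C_1\ge2$ is chosen below. Let $K$ be the intersection of the large sets, or $Q$ if there are none.

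If $K\not\subseteq X$, then $X$ is not large and the estimate holds. It also holds if there are no large sets. Otherwise, let $\tau_0$ be the least value of $v$ on a large set.

Call a triple $T$ *neutral* if it is disjoint from some large set $X'$. Let $\rho=(g_{F_0\cup\{T\}}/g_{F_0})^{1/2}$. The definition of $\epsilon$ gives $|\rho\,v(X')-v(X')|\le\epsilon$, and hence $|\rho-1|\le\epsilon/\tau_0$. For every admissible $Y$ disjoint from $T$, it also gives

$$|\rho\,v(Y\cup T)-v(Y)|\le\epsilon. \tag{9}$$

We claim that any two admissible subsets of $Q$ that contain $K$ are connected by $O(1)$ additions and removals of neutral triples. First add triples of spare items until the two sets have the same number of items of each type. To replace an item $a\notin K$ by an item $a'\notin K$ of the same type, take unused spare items $s,s'$ that complete it to a triple. Add $\{a',s,s'\}$ and remove $\{a,s,s'\}$. Both triples are neutral, which proves the claim.

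Start at a set attaining $\tau$, and apply (9) along such a chain. For every admissible $X$ with $K\subseteq X\subseteq Q$, we obtain

$$|v(X)-\tau|\le C_2\,\tau\epsilon/\tau_0,$$

where $C_2\ge1$ does not depend on $C_1$. Choose $C_1=2C_2$. Then the right-hand side is at most $\tau/2$, so $\tau_0\ge\tau/2$. The right-hand side is therefore at most $2C_2\epsilon$. □

### 4.4 The Lower Bound

We now measure the weight that depends on a single item of type $t$. Take a standard state $\sigma=(S,F)$ in which $X$ consists of one item of type 0 and, if $t\ge1$, one triple of level $t$. Let $a$ be the item of type $t$ in $X$. Obtain $\sigma'$ by replacing $a$ in $S$ with an uncovered core item of type $t$ outside $S$. Define

$$c_t=\int w_\sigma\,\mathbf 1[w_{\sigma'}<w_\sigma/2].$$

By symmetry, $c_t$ does not depend on these choices. Clearly $c_t\ge0$, and $c_0\le\alpha-1$ by (7).

**Proposition 10.** *For $1\le i\le h$, we have $2c_{i-1}+c_i=3\alpha+O(\eta_i)$.*

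*Proof.* Consider standard local states that use no spare items. For $K_0\subseteq X=X(\sigma)$, let $W(X,K_0)$ be the integral of $w_\sigma$ over the points with $K=K_0$. By symmetry, this depends only on the number of items of each type in $X$ and in $K_0$. By (7), (8) and Proposition 9,

$$\alpha|X|-1=\sum_{K_0\subseteq X}W(X,K_0)+O(\eta_i). \tag{10}$$

Next we show that, for a triple $T$ disjoint from $X$ and for $K_0\subseteq X$,

$$W(X\cup T,K_0)=W(X,K_0)+O(\eta_i). \tag{11}$$

Let $(S,F)$ be a standard state with set $X\cup T$. Choose two triples $T',T''\in F$ outside $S$, of the same level as $T$. Put

$$S'=(S\setminus T)\cup T',\qquad F'=(F\setminus\{T''\})\cup\{T\}.$$

The states $(S',F)$, $(S,F')$ and $(S',F')$ are all standard, with set $X$. Since $v_{S,F}\,v_{S',F'}=v_{S,F'}\,v_{S',F}$, we have

$$w_{S,F}+w_{S',F'}-w_{S,F'}-w_{S',F}=(v_{S,F}-v_{S',F'})^2-(v_{S,F'}-v_{S',F})^2 .$$

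At points with $K=K_0$, the right-hand side is $O(\epsilon^2)$ by Proposition 9. Integration gives (11).

Let $X^*\subseteq Q$ consist of an item $o$ of type 0 and two triples $T_k,T_k'$ of each level $k\in\Lambda$. Write $W(K_0)=W(X^*,K_0)$, and let $W_t$ be its value on a single item of type $t$. By (11), equation (10) holds with $W(K_0)$ in place of $W(X,K_0)$ whenever $X$ consists of $o$ and some of these triples.

Take the second difference of (10) with respect to two of the triples, $T$ and $T'$. The left-hand side vanishes. As $W\ge0$, we get $W(K_0)=O(\eta_i)$ for every $K_0\subseteq\{o\}\cup T\cup T'$ that meets both triples.

Every $K_0\subseteq\{o\}\cup T_k$ with $|K_0|\ge2$ has the same type counts as such a set. Indeed, if $o\in K_0$, replace $o$ by an item of type 0 in $T_1'$. Otherwise, replace one item by an item of the same type in $T_k'$. So all these sets have $W(K_0)=O(\eta_i)$. Subtracting (10) for $\{o\}$ from (10) for $\{o\}\cup T_i$ now gives

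$$3\alpha=2W_{i-1}+W_i+O(\eta_i).$$

Finally, let $t\in\{i-1,i\}$. In the definition of $c_t$, choose local states that use no spare items, with $X=\{o\}$ if $t=0$ and $X=\{o\}\cup T_t$ otherwise. Proposition 9 gives

$$w_\sigma\mathbf 1[w_{\sigma'}<w_\sigma/2]=w_\sigma\mathbf 1[a\in K\subseteq X]+O(\epsilon^2).$$

To check this, note that $w_\sigma=O(\epsilon^2)$ unless $K\subseteq X$ and $\tau$ exceeds a large multiple of $\epsilon$. In that remaining case the two indicators agree. Hence

$$c_t=\sum_{a\in K_0\subseteq X}W(K_0)+O(\eta_i)=W_t+O(\eta_i).\qquad\square$$

*Proof of Theorem 2.* The upper bound is Proposition 7. For the lower bound, put $\lambda_t=\alpha-c_t$. Then $\lambda_0\ge1$ and $\lambda_h\le\alpha$. By Proposition 10, $\lambda_i=-2\lambda_{i-1}+O(\eta_i)$. Since $h$ is even and $2^h\ge2\alpha$,

$$\frac12\ \ge\ \frac{\lambda_h}{2^h}\ \ge\ 1-O\Big(\sum_{i=1}^h2^{-i}\eta_i\Big)\ =\ 1-O\Big(\frac{\alpha h^2\log(r+1)}n\Big).$$

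As $h=O(\log\alpha)$, it follows that $\log(r+1)=\Omega(n/(\alpha\log^2\alpha))$. □

## References

1. A. Atamtürk, G. L. Nemhauser, and M. W. P. Savelsbergh. Valid inequalities for problems with additive variable upper bounds. In *IPCO'99*, LNCS 1610, pages 60–72, 1999.
2. E. Balas. Disjunctive programming: Properties of the convex hull of feasible points. *Discrete Applied Mathematics*, 89:3–44, 1998.
3. Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. An information statistics approach to data stream and communication complexity. *Journal of Computer and System Sciences*, 68:702–732, 2004.
4. A. Bazzi, S. Fiorini, S. Huang, and O. Svensson. Small extended formulation for knapsack cover inequalities from monotone circuits. arXiv:1609.03737, 2016.
5. G. Braun, S. Fiorini, S. Pokutta, and D. Steurer. Approximation limits of linear programs (beyond hierarchies). In *FOCS*, pages 480–489, 2012.
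6. G. Braun and S. Pokutta. Common information and unique disjointness. In *FOCS*, 2013.
7. M. Braverman and A. Moitra. An information complexity approach to extended formulations. In *STOC*, 2013.
8. J. Briët, D. Dadush, and S. Pokutta. On the existence of 0/1 polytopes with high semidefinite extension complexity. *Mathematical Programming*, 153:179–199, 2015.
9. H. N. Gabow, M. X. Goemans, and D. P. Williamson. An efficient approximation algorithm for the survivable network design problem. *Mathematical Programming*, 82:13–40, 1998.
10. M. X. Goemans and D. P. Williamson. A general approximation technique for constrained forest problems. *SIAM Journal on Computing*, 24:296–317, 1995.
11. M. Göös, R. Jain, and T. Watson. Extension complexity of independent set polytopes. *SIAM Journal on Computing*, 47:241–269, 2018.
12. J. Gouveia, P. A. Parrilo, and R. R. Thomas. Lifts of convex sets and cone factorizations. *Mathematics of Operations Research*, 38:248–264, 2013.
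13. D. Grigoriev. Complexity of Positivstellensatz proofs for the knapsack. *Computational Complexity*, 10:139–154, 2001.
14. P. K. Kothari and A. D. Lin. Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300, 2026.
15. J. R. Lee, P. Raghavendra, and D. Steurer. Lower bounds on the size of semidefinite programming relaxations. In *STOC*, 2015.
16. OpenAI. Exponential PSD rank of positively shifted matching matrices. Preprint, github.com/openai/math, 2026.
17. M. W. Padberg, T. J. Van Roy, and L. A. Wolsey. Valid linear inequalities for fixed charge problems. *Operations Research*, 33:842–861, 1985.
18. A. Potechin. Sum of squares lower bounds from symmetry and a good story. In *ITCS*, 2019.
19. R. T. Powers and E. Størmer. Free states of the canonical anticommutation relations. *Communications in Mathematical Physics*, 16:1–33, 1970.
20. R. L. Rardin and L. A. Wolsey. Valid inequalities and projecting the multicommodity extended formulation for uncapacitated fixed charge network flow problems. *European Journal of Operational Research*, 71:95–109, 1993.
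21. A. Raymond, J. Saunderson, M. Singh, and R. R. Thomas. Symmetric sums of squares over $k$-subset hypercubes. *Mathematical Programming*, 167:315–354, 2018.
22. T. Rothvoss. The matching polytope has exponential extension complexity. *Journal of the ACM*, 64(6), 2017.
23. M. Sinha. Lower bounds for approximating the matching polytope. arXiv:1711.10145, 2017.
24. T. J. Van Roy and L. A. Wolsey. Valid inequalities for mixed 0-1 programs. *Discrete Applied Mathematics*, 14:199–213, 1986.
25. M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences*, 43:441–466, 1991.
26. Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578, 2026.
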